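# Convergence of Iterative Hard Thresholding Variants with Support Size Linear in the Condition Number

Claude

*Autonomous unpublished manuscript*

We study variants of iterative hard thresholding (IHT) that retain, unchanged, the $k$ largest entries of each gradient update and at most $\tilde k$ others. These were known to converge when the non-symmetric isometry constant satisfies $\beta_{3k+2\tilde k}<1/8$. Write $\beta=\beta_{2k+\tilde k+1}$ and $\kappa=1/(1-\beta)$. We prove that every choice of the extra indices gives linear convergence, up to noise and approximation error, when $\beta<2/3$. This threshold is sharp for $k\ge2$. Our main result is that a random threshold gives linear convergence in expectation whenever $\kappa\le4\tilde k/k-11$. The factor $4$ is optimal among rules that see only the gradient updates: for $\kappa\ge4\tilde k/k+14$, no such rule converges at a rate independent of the dimension.

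## I. Introduction

Compressed sensing recovers a nearly sparse signal from a small number of linear measurements [1, 2]. Iterative hard thresholding [3] is one of the cheapest methods for this task, since it only alternates gradient steps with the removal of small entries. In the asynchronous parallel methods of [4, 5], each node also retains indices suggested by other nodes. To model this, Haddock, Needell, Zaeemzadeh and Rahnavard [6] introduced the class $\mathrm{IHT}_{k,\tilde k}$, which keeps the $k$ largest entries and $\tilde k$ further entries chosen by any rule. They proved convergence at rate $2^{-n}$ when $\beta_{3k+2\tilde k}<1/8$. This hypothesis becomes more demanding as $\tilde k$ grows, so it does not show whether extra indices can compensate for a poorly conditioned matrix.

More is known when all indices are selected greedily. In terms of the symmetric isometry constants, sufficient conditions for standard IHT include $\delta_{2k}<1/3$ with a damped step [7], $\delta_{3k}<1/\sqrt3$ [8], $\delta_{3k}<(\sqrt5-1)/2$ [9], and $\delta_{2k}<0.3568$ [10]. A large restricted condition number $\kappa$ can be handled by keeping on the order of $\kappa^2k$ entries [11–13], and this order is necessary [13, 14].

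Linear dependence on $\kappa$ has been obtained by changing the iteration. Liu and Barber [13] shrink the retained entries and need more than $(2\kappa-1)k$ of them. Axiotis and Sviridenko regularize the objective adaptively, either with repeated re-optimization [15] or within IHT using $(128\kappa+2)k$ entries [14]. These results bound objective values for general convex functions, a setting broader than ours. In that setting the linear exponent is optimal for polynomial-time methods under a small-set expansion hypothesis [16].

In this paper, we show that for sparse recovery a good choice of the extra indices is enough, with no shrinkage, regularization or memory. Our hypotheses use the isometry property of order $2k+\tilde k+1$. Theorem 1 raises the threshold of [6] from $1/8$ to $2/3$ for all rules. Theorem 2 gives a random rule that converges in expectation once $\tilde k\ge(\kappa+11)k/4$, and it also accommodates arbitrary shared indices at some cost in $\tilde k$. Section IV shows that $\kappa k/4$ is optimal up to $O(k)$ for dimension-independent convergence of rules based on the gradient updates. To leading order in $\tilde k/k$, the admissible range of $\kappa$ equals the sharp range for $\ell_1$-minimization found by Cai and Zhang [17].

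## II. Notation

We observe $y=Ax+e$, where $A\in\mathbb R^{m\times N}$. Fix integers $k\ge1$ and $\tilde k\ge0$, put
$$K=k+\tilde k,\qquad R=2k+\tilde k+1,$$
and assume $N\ge R$. The Euclidean norm is $\|\cdot\|$. The vector $z_\Lambda$ agrees with $z$ on $\Lambda$ and vanishes elsewhere, and $\operatorname{supp}_k(z)$ is a set of $k$ indices of largest magnitude.

Starting from $x^{(0)}=0$ and $T^{(0)}=\emptyset$, an $\mathrm{IHT}_{k,\tilde k}$ algorithm forms the *proxy* and the next iterate,
$$b^{(n)}=x^{(n-1)}+A^T(y-Ax^{(n-1)}),\qquad x^{(n)}=b^{(n)}_{T^{(n)}}.$$
Here $T^{(n)}\supseteq\operatorname{supp}_k(b^{(n)})$ and $|T^{(n)}|\le K$. A *rule* is a way of choosing $T^{(n)}$. The definition in [6] takes exactly $\tilde k$ extra indices. We allow at most $\tilde k$, and our random rule uses this freedom. The algorithm that keeps just the $s$ largest entries is $\mathrm{IHT}_s$.

As in [3, 6], $A$ has the *non-symmetric isometry property* of order $s$ with constant $\beta_s\in[0,1)$ if
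$$(1-\beta_s)\|z\|^2\le\|Az\|^2\le\|z\|^2\quad\text{for all $s$-sparse }z.$$
We write $\beta=\beta_R$ and $\kappa=1/(1-\beta)$. A matrix with symmetric constant $\delta_R<1$ has this property after division by $\sqrt{1+\delta_R}$, with $\kappa=(1+\delta_R)/(1-\delta_R)$.

Let $S=\operatorname{supp}_k(x)$, $x^k=x_S$, $r^{(n)}=x^k-x^{(n)}$, and $\tilde e=A(x-x^k)+e$. The upper isometry bound gives
$$\|(A^T\tilde e)_\Omega\|\le\|\tilde e\|\qquad\text{whenever }|\Omega|\le R. \tag{1}$$
By [18, Proposition 3.5], it also gives $\|Az\|\le\|z\|+\|z\|_1/\sqrt k$ for every $z$. Hence
$$\|\tilde e\|\le\|x-x^k\|+\frac1{\sqrt k}\|x-x^k\|_1+\|e\|. \tag{2}$$
Finally, with $M=I-A^TA$, the error of the proxy is
$$w^{(n)}:=x^k-b^{(n)}=Mr^{(n-1)}-A^T\tilde e. \tag{3}$$

## III. Main Results

The order $3k+2\tilde k$ in [6] comes from joining $S$ with two consecutive supports. The following lemma avoids this union by a Maurey-type random sparsification. For disjoint sets and $\mu=1/2$, it is essentially the known bound of a restricted orthogonality constant by twice an isometry constant [19].

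**Lemma 1.** *Let $A$ have the non-symmetric isometry property of order $R$ with constant $\beta$. Let $|\Omega|,|\Lambda|\le R-1$, let $r$ be supported in $\Lambda$, and put $v=Mr$ and $C=\Omega\cap\Lambda$. Then for $0<\mu<1$,*
$$\|v_C\|^2-\beta\langle v_C,r_C\rangle+\mu\|v_{\Omega\setminus\Lambda}\|^2\le\frac{\beta^2}{4(1-\mu)}\|r_{\Lambda\setminus\Omega}\|^2 .$$

*Proof.* Let $B=2M-\beta I$. Its principal submatrices of size at most $R$ have norm at most $\beta$. Put $F=\Omega\setminus\Lambda$ and $Z=\Lambda\setminus\Omega$. Let $F'$ index the $\lceil\mu|F|\rceil$ entries of $v$ in $F$ of largest magnitude. Let $Z'$ be a uniformly random subset of $Z$ of size $\lceil(1-\mu)|Z|\rceil$. Then
$$|C\cup F'\cup Z'|<\mu|\Omega|+(1-\mu)|\Lambda|+2\le R+1,$$
so this set has at most $R$ elements.

Define $\hat r=r_C+(|Z|/|Z'|)\,r_{Z'}$, or $\hat r=r$ if $Z$ is empty. Then $\mathbb E\hat r=r$, and Jensen's inequality gives
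$$\|(Br)_{C\cup F'}\|^2\le\mathbb E\|(B\hat r)_{C\cup F'}\|^2\le\beta^2\,\mathbb E\|\hat r\|^2\le\beta^2\|r_C\|^2+\frac{\beta^2}{1-\mu}\|r_Z\|^2 .$$
Since $r$ vanishes on $F$, the left side is at least $\|2v_C-\beta r_C\|^2+4\mu\|v_F\|^2$. Expanding the square and dividing by $4$ proves the claim. ∎

We first treat arbitrary rules, including adversarial ones.

**Theorem 1.** *If $A$ has the non-symmetric isometry property with $\beta=\beta_{2k+\tilde k+1}<2/3$, then every $\mathrm{IHT}_{k,\tilde k}$ algorithm satisfies*
$$\|x-x^{(n)}\|\le\Big(\frac{3\beta}2\Big)^n\|x^k\|+\|x-x^k\|+\frac4{2-3\beta}\|\tilde e\| .$$

*Proof.* We work with the norm $\|z\|_*^2=\|z_S\|^2+2\|z_{S^c}\|^2$. Write $b,w,T$ for $b^{(n)},w^{(n)},T^{(n)}$, and let $r=r^{(n-1)}$ and $v=Mr$. Lemma 1 with $\Omega=S\cup T$, $\Lambda=S\cup T^{(n-1)}$ and $\mu=2/3$ gives
$$3\|v_C\|^2+2\|v_{\Omega\setminus\Lambda}\|^2\le3\beta\langle v_C,r_C\rangle+\tfrac94\beta^2\|r_{\Lambda\setminus\Omega}\|^2 .$$
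We use $3\beta v_ir_i\le2v_i^2+\frac98\beta^2r_i^2$ on $S\subseteq C$, and $3\beta v_ir_i\le v_i^2+\frac94\beta^2r_i^2$ on $C\setminus S$. This yields $\|v_\Omega\|_*^2\le\frac98\beta^2\|r\|_*^2$. By (1) and (3),
$$\|w_\Omega\|_*\le\frac{3\beta}{2\sqrt2}\|r\|_*+\sqrt2\,\|\tilde e\|. \tag{4}$$

Next we make the usual comparison of missed and wrongly selected entries [8, 9]. The set $\Gamma=\operatorname{supp}_k(b)\subseteq T$ satisfies $|S\setminus\Gamma|=|\Gamma\setminus S|$, and $b=-w$ off $S$. Therefore
$$\|b_{S\setminus T}\|\le\|b_{S\setminus\Gamma}\|\le\|b_{\Gamma\setminus S}\|\le\|w_{\Omega\setminus S}\|.$$
Since $r^{(n)}_S=w_S+b_{S\setminus T}$ and $r^{(n)}_{S^c}=w_{\Omega\setminus S}$, we obtain
$$\|r^{(n)}\|_*^2\le2\|w_S\|^2+4\|w_{\Omega\setminus S}\|^2=2\|w_\Omega\|_*^2 .$$
With (4), this gives $\|r^{(n)}\|_*\le\frac{3\beta}2\|r^{(n-1)}\|_*+2\|\tilde e\|$. We iterate from $\|r^{(0)}\|_*=\|x^k\|$ and use $\|x-x^{(n)}\|\le\|r^{(n)}\|_*+\|x-x^k\|$. ∎

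For $\beta_{2k+\tilde k+1}\le1/3$, Theorem 1 and (2) give
$$\|x-x^{(n)}\|\le2^{-n}\|x^k\|+5\|x-x^k\|+\frac4{\sqrt k}\|x-x^k\|_1+4\|e\|.$$
This is the conclusion of [6, Theorem 1], with a larger admissible constant and an isometry order that is no larger. For $\tilde k=0$ and a rescaled matrix, the hypothesis of Theorem 1 reads $\delta_{2k+1}<1/2$. The condition in [9] allows a larger constant but requires order $3k$.

Theorem 4 below shows that for $k\ge2$ one cannot pass $2/3$ without restricting the rule. We therefore introduce the following one.

**Random threshold rule.** Fix an integer $\ell$ with $2k\le\ell\le\tilde k$. In iteration $n$, with $b=b^{(n)}$:

1. Let $G$ consist of $\operatorname{supp}_k(b)$ and at most $\tilde k-\ell$ further indices, chosen in any way.
2. Let $D$ index the $\ell$ entries of largest magnitude outside $G$, and let $\tau=\max_{i\notin G\cup D}|b_i|$.
3. Draw $U$ uniformly from $(0,1)$, independently of everything so far, and set
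$$T^{(n)}=G\cup\{i\in D:\ U(1+U)\,b_i^2\ge2\tau^2\}.$$

The rule uses one random number per iteration and needs no knowledge of $\beta$ or of the noise. Retaining entries with probabilities that depend on their size is familiar from randomized sparsification [20]. There the survivors are rescaled to remove bias, while here they are left unchanged.

**Theorem 2.** *Let $A$ have the non-symmetric isometry property with $\beta=\beta_{2k+\tilde k+1}$, let $2k\le\ell\le\tilde k$, and put*
$$\omega=1+\frac{k(k+\tilde k)}{4(\ell-k)^2},\qquad\rho=\omega\beta .$$
*If $\rho<1$, then $\mathrm{IHT}_{k,\tilde k}$ with the random threshold rule satisfies, for every $x$ and $e$,*
$$\mathbb E\|x-x^{(n)}\|\le\rho^n\|x^k\|+\|x-x^k\|+\frac{\sqrt2\,\omega^2}{1-\rho}\|\tilde e\| .$$
*For $\ell=\tilde k$, both $\ell\ge2k$ and $\rho<1$ hold whenever $\kappa\le4\tilde k/k-11$.*

Discarding entries outside $S$ removes error, and the proof sets this gain against the loss from discarding entries in $S$. A short support also strengthens Lemma 1 in the following iteration. We carry that benefit forward by including the support size in the quantity that contracts.

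*Proof.* Let $\nu_n=|T^{(n)}\setminus S|\le K$ and $\varepsilon=k/(2(\ell-k)^2)$, so that $\omega=1+\varepsilon K/2$. Define
$$\Phi_n=\|r^{(n)}\|\sqrt{1+\varepsilon\nu_n}.$$
Fix $n\ge1$, and let $\mathbb E_n$ denote expectation conditional on everything preceding the draw of $U$ in iteration $n$. Write $b=b^{(n)}$, $w=w^{(n)}$, $r=r^{(n-1)}$, $\nu=\nu_{n-1}$ and $\bar\nu=\mathbb E_n\nu_n$. Put
$$\Omega=S\cup G\cup D,\qquad Q=D\setminus S,\qquad q=|Q|.$$
Then $|\Omega|\le R-1$ and $k\le\ell-k\le q\le K$.

*Step 1: the gradient step.* At most $\nu$ elements of $Q$ belong to $T^{(n-1)}$. We may therefore fix a set
$$J\subseteq Q\setminus T^{(n-1)}\quad\text{with}\quad|J|=\max(q-\nu,0),$$
and then $|Q\setminus J|\le\nu$. The set $\Lambda=S\cup T^{(n-1)}\cup J$ has $k+\max(q,\nu)\le R-1$ elements. Apply Lemma 1 with $\mu=1/2$, multiply by $2$, and add $\beta^2\|r_C\|^2$ to both sides. For $v=Mr$ this gives
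$$\|v_\Omega\|^2+\|(v-\beta r)_C\|^2\le\beta^2\|r\|^2 .$$
Since $J\subseteq C$ and $r_J=0$, we have $\|v_\Omega\|^2+\|v_J\|^2\le\beta^2\|r\|^2$. By (1), (3) and the triangle inequality,
$$W:=\big(\|w_\Omega\|^2+\|w_J\|^2\big)^{1/2}\le\beta\|r\|+\sqrt2\,\|\tilde e\|. \tag{5}$$

*Step 2: the thresholding step.* Let $p_i$ be the conditional probability that $i\notin T^{(n)}$. Define
$$h_i=\begin{cases}p_i,&i\in J,\\1+p_i,&i\in Q\setminus J,\end{cases}\qquad h=\sum_{i\in Q}h_i,\qquad c=\frac{kh}{2q^2}.$$
Since $h\le2q$, we have $0\le c\le k/q\le1$. We claim that
$$\mathbb E_n\|r^{(n)}\|^2\le(1+c)W^2. \tag{6}$$
If $\tau=0$, then $x^{(n)}=b$ and $r^{(n)}=w_\Omega$, so (6) holds.

Suppose $\tau>0$. Each $i\in D$ has $|b_i|\ge\tau$, so $p_i$ is the root in $(0,1]$ of
$$p_i(1+p_i)b_i^2=2\tau^2. \tag{7}$$
In particular $c>0$. On $G$ we have $p_i=0$. Outside $G\cup D$ we have $p_i=1$ and $|b_i|\le\tau$. Thus every index satisfies
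$$2p_i^2b_i^2\le p_i(1+p_i)b_i^2\le2\tau^2 .$$

For $i\in S$, the entry $r^{(n)}_i$ equals $w_i$ if $i$ is retained and $w_i+b_i$ otherwise. Using $2p_iw_ib_i\le cw_i^2+p_i^2b_i^2/c$ and $c\le1$, we get
$$\begin{aligned}\mathbb E_n(r^{(n)}_i)^2&=w_i^2+2p_iw_ib_i+p_ib_i^2\\&\le(1+c)w_i^2+p_i(1+p_i)b_i^2+\Big(\frac1c-1\Big)p_i^2b_i^2\\&\le(1+c)\Big(w_i^2+\frac{\tau^2}c\Big).\end{aligned}$$
For $i\in\Omega\setminus S$ we have $w_i=-b_i$, so $\mathbb E_n(r_i^{(n)})^2=w_i^2-p_ib_i^2\ge0$. Outside $\Omega$ the vector $r^{(n)}$ vanishes. Summing over all indices,
$$\mathbb E_n\|r^{(n)}\|^2\le(1+c)\Big(\|w_\Omega\|^2+\frac{k\tau^2}c-\sum_{i\in Q}p_ib_i^2\Big). \tag{8}$$
On the other hand, (7) and the Cauchy–Schwarz inequality give
$$\begin{aligned}\sum_{i\in Q}p_ib_i^2+\|w_J\|^2&=\sum_{i\in Q\setminus J}p_ib_i^2+\sum_{i\in J}(1+p_i)b_i^2\\&=2\tau^2\sum_{i\in Q}\frac1{h_i}\ \ge\ \frac{2\tau^2q^2}h=\frac{k\tau^2}c .\end{aligned}$$
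Substituting this into (8) proves (6).

*Step 3: the support size.* We have $\bar\nu=|(G\cup D)\setminus S|-\sum_{i\in Q}p_i$. Hence
$$h=\sum_{i\in Q}p_i+|Q\setminus J|\le K-\bar\nu+\nu,$$
and so $c\le\varepsilon(K-\bar\nu+\nu)$. By the arithmetic–geometric mean inequality,
$$(1+c)(1+\varepsilon\bar\nu)\le\Big(\omega+\frac{\varepsilon\nu}2\Big)^2=\omega^2+\varepsilon\nu\Big(\omega+\frac{\varepsilon\nu}4\Big)\le\omega^2(1+\varepsilon\nu). \tag{9}$$
The last step uses $\varepsilon\nu/4\le\omega-1\le\omega^2-\omega$.

Now apply the Cauchy–Schwarz inequality, followed by (6), (9) and (5). Since $1+\varepsilon\nu\le\omega^2$,
$$\begin{aligned}\mathbb E_n\Phi_n&\le\big(\mathbb E_n\|r^{(n)}\|^2\big)^{1/2}(1+\varepsilon\bar\nu)^{1/2}\\&\le\omega\sqrt{1+\varepsilon\nu}\;W\ \le\ \rho\,\Phi_{n-1}+\sqrt2\,\omega^2\|\tilde e\|.\end{aligned} \tag{10}$$
We take expectations and iterate from $\Phi_0=\|x^k\|$. The error bound follows because $\|x-x^{(n)}\|\le\Phi_n+\|x-x^k\|$.

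Finally, $\rho<1$ is equivalent to $\kappa<1+4(\ell-k)^2/(kK)$. With $j=\tilde k-\ell$, we have $(\ell-k)^2=(K-2k-j)^2>K(K-4k-2j)$. So $\rho<1$ whenever
$$\kappa\le\frac{4\tilde k}k-11-\frac{8j}k. \tag{11}$$
Since $\kappa\ge1$, condition (11) also forces $\ell\ge3k$. The case $j=0$ is the last assertion. ∎

For exactly $k$-sparse $x$ and $e=0$, the guarantee extends to the whole trajectory. If $0<\rho<1$, then (10) makes $\rho^{-n}\Phi_n$ a nonnegative supermartingale. Its maximal inequality shows that, for any $\eta\in(0,1)$, with probability at least $1-\eta$ we have $\|x-x^{(n)}\|\le\rho^n\|x\|/\eta$ for all $n$.

Theorem 2 also applies to a node that uses full gradients and receives up to $k$ indices from other nodes in each iteration. Taking $j=k$ in (11), the node converges in expectation when $\kappa\le4\tilde k/k-19$, however outdated or inaccurate those indices are.

For comparison, $\ell_1$-minimization recovers all $k$-sparse signals when $\delta_{tk}<\sqrt{1-1/t}$ and $t\ge4/3$, and this bound is sharp for large $k$ [17]. At $t=R/k$ it reads
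$$\kappa<(\sqrt t+\sqrt{t-1})^2=4\tilde k/k+O(1).$$
The range in Theorem 2 with $\ell=\tilde k$ is smaller only by a bounded additive amount.

## IV. Lower Bounds

We now give two constructions that limit further improvement. Both use square matrices and noiseless measurements.

A lower bound for general rules must restrict what a rule can see, since otherwise it could find the support by exhaustive search. Call a rule *proxy-based* if $T^{(n)}$ is determined by $b^{(1)},\dots,b^{(n)}$ and a random seed whose law does not depend on $A$ or $x$. Such a rule may use unlimited memory and computation. The greedy rule and the random threshold rule with $\ell=\tilde k$ are proxy-based when ties are broken by index.

The first construction uses flat vectors, as do the examples in [17, 21], together with the standard oracle argument of hiding a random set.

**Theorem 3.** *Let $\kappa\ge4\tilde k/k+14$ and $N\ge R+k$. For every proxy-based rule and every $n$, there are a matrix $A\in\mathbb R^{N\times N}$ having the non-symmetric isometry property of order $R$ with constant $1-1/\kappa$, and a $k$-sparse unit vector $x$, such that the iterates for $y=Ax$ satisfy*
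$$\mathbb E\|x-x^{(n)}\|\ge1-\frac{nk(k+\tilde k)}N .$$

*Proof.* Let $\delta=\sqrt{R/(R+k)}$, and let $u\in\mathbb R^N$ have all entries equal to $(R+k)^{-1/2}$. For a set $S$ of size $k$, let $x=k^{-1/2}\mathbf 1_S$. Let $A$ be the positive semidefinite square root of
$$\frac1{1+\delta}\big(I-xx^T+uu^T\big).$$

Any $R$ indices lie in a set $\Lambda\supseteq S$ of size $R+k$. The unit vectors $x$ and $u_\Lambda$ have inner product $\sqrt{1-\delta^2}$, so the nonzero eigenvalues of $u_\Lambda u_\Lambda^T-xx^T$ are $\pm\delta$. Thus $\|Az\|^2/\|z\|^2$ lies in $[(1-\delta)/(1+\delta),1]$ for nonzero $R$-sparse $z$. The required isometry property follows from
$$\frac{1+\delta}{1-\delta}\le\frac{2(1+\delta^2)}{1-\delta^2}=\frac{4R+2k}k\le\frac{4\tilde k}k+14 .$$

If $z$ vanishes on $S$, then its proxy is
$$z+A^TA(x-z)=\frac{\delta z+\big(\sqrt{1-\delta^2}-\langle u,z\rangle\big)u}{1+\delta}.$$
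The right side does not depend on $S$. Fix the seed, and run the rule for $n$ iterations from zero using the right side as the proxy map. This reference run retains at most $nK$ indices in total. If $S$ avoids them, then by induction the true run equals the reference run, and $\|x-x^{(n)}\|\ge1$.

A uniformly random $S$ meets these indices with probability at most $nKk/N$. Averaging over the seed and $S$, we find a fixed $S$ for which the claimed bound holds. ∎

Letting $N$ grow rules out any bound $\mathbb E\|x-x^{(n)}\|\le a_n\|x\|$ in which $a_n\to0$ independently of $N$. By Theorems 2 and 3, the largest condition number that proxy-based rules can handle in this sense is $4\tilde k/k+O(1)$.

The second construction concerns greedy selection. Its quadratic cost is known [13, 14]. We include a version with an explicit constant and zero initialization, so that it can be compared directly with Section III.

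**Theorem 4.** *Let $s\ge k\ge2$, $\theta=\sqrt{(k-1)/(s-1)}$, $2/(2+\theta)<\beta<1$, and $N\ge s+k-1$. There are a matrix $A$ with $(1-\beta)I\preceq A^TA\preceq I$ and a $k$-sparse $x$ such that $\mathrm{IHT}_s$ with $y=Ax$ gives $x^{(n)}=x^{(1)}\ne x$ for all $n\ge1$.*

*Proof.* Choose $\sigma>0$ with $1/3\le\sigma^2<1/2$ and $\beta(1+\theta\sigma^2)>1$. Put $\gamma=\sqrt{1-2\sigma^2}\in(0,\sigma]$. Let $u_0,u_1,u_2$ be the normalized indicator vectors of disjoint sets of sizes $1$, $k-1$ and $s-1$. Define
$$u=\gamma u_0+\sigma u_1+\sigma u_2,\qquad A=(I-\beta uu^T)^{1/2},$$
$$t=\frac{\beta\sigma}{1-\beta+\beta\sigma^2},\qquad x=\frac{(1-\sigma^2)t}\gamma u_0+u_1 .$$
Then $\|u\|=1$ and $\beta\langle u,x\rangle=t$. Every $z$ orthogonal to $u$, including $z=0$, therefore has the proxy
$$b=x-tu=\frac{\sigma^2t}\gamma u_0+(1-\sigma t)u_1-\sigma t\,u_2 .$$
Since $(1-\sigma t)/(\sigma t)=(1-\beta)/(\beta\sigma^2)$ lies in $(0,\theta)$, we have
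$$0<\frac{1-\sigma t}{\sqrt{k-1}}<\frac{\sigma t}{\sqrt{s-1}}\le\frac{\sigma^2t}\gamma .$$
Keeping the $s$ largest entries of $b$ thus gives $(\sigma^2t/\gamma)u_0-\sigma t\,u_2$. This vector is orthogonal to $u$ and differs from $x$, which proves the claim. ∎

Take $s=k$, and let the rule spend its extra indices on coordinates where $b$ vanishes. This shows that for every $k\ge2$ and every $\tilde k$, the constant $2/3$ in Theorem 1 cannot be increased.

Taking $s=K$ shows that the fully greedy rule can fail as soon as $\kappa>1+2\sqrt{(K-1)/(k-1)}$. For example, let $\tilde k=24k$ and $k\ge2$. The greedy rule can fail for every $\kappa>15$, while the random threshold rule with $\ell=\tilde k$ converges for all $\kappa\le85$.

## V. Conclusions

Under the non-symmetric isometry property of order $2k+\tilde k+1$, every $\mathrm{IHT}_{k,\tilde k}$ algorithm converges when $\kappa<3$, and this threshold is sharp for $k\ge2$. A random threshold extends convergence, in expectation, to $\kappa\le4\tilde k/k-11$. No proxy-based rule improves this range by more than an additive constant at a dimension-independent rate. We have not determined that constant or optimized the noise terms. It also remains open whether the same range can be reached with the stochastic gradients used in [4, 5].
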